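# Robustness to Random Seeds Forces Global Optimality in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) methods often reach very different returns under different random seeds, and convergence to second-order stationary points has been suggested as a cure. We show that no local method is a cure in general. For linear Gaussian or logistic policies, consider a learner that converges to stationary points, with a return nearly independent of the seed, on all MDPs that have a near-optimal parameter of norm at most $D$. We prove that it must act as a global optimizer: on every such MDP, no gap in the set of stationary values separates its return from the optimum. With $d$ parameters and horizon $H$, the two properties together cost $(\Theta(D\sqrt H/d))^d$ trajectories, up to polynomial factors, although each alone costs polynomially many. With a subexponential budget, every convergent learner exhibits approximately every distribution of returns on some MDP, even when all saddle points are strict and all local maxima are nondegenerate. Choosing among $m$ hyper-parameter settings for each task lowers the worst-case standard deviation to $1/(2m)$ and no further.

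## 1 Introduction

In reinforcement learning (RL), an agent interacts with a Markov decision process (MDP) and seeks a policy with high expected return. PG methods do this by local search over a parameter vector $\theta$. Their outcome is random, and runs that differ only in the seed can end with very different returns (Henderson et al., 2018). This makes methods hard to compare and to deploy, and has led to the question of whether high variance is unavoidable in RL (Bjorck et al., 2022).

The theory of PG methods has concentrated on convergence. Variance-reduced methods reach an approximate first-order stationary point (FOSP) with $O(\epsilon^{-3})$ trajectories (Shen et al., 2019). The VR-SCP algorithm of Khorasani et al. (2025) reaches a second-order stationary point (SOSP) at the same rate, up to logarithms. Its authors name convergence to poor FOSPs as one cause of seed sensitivity, and offer second-order convergence as a possible explanation for their narrow confidence intervals. Their theorem, however, does not bound the spread of the return. Can any efficient method guarantee both convergence and a return that does not depend on the seed?

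We show that none can, and we characterize the learners that give both guarantees. Our contributions are the following.

- **Reproducible convergence forces global optimality.** A learner with both guarantees must reach the global optimum on every MDP where a gap separates it from the lower stationary values (Theorem 3.1). This holds whatever its budget, for FOSPs and for SOSPs. The gap condition cannot be removed (Proposition 3.3).
- **The price is that of exhaustive search.** We prove upper and lower bounds of the form $(\Theta(D\sqrt H/d))^d$ (Theorem 3.4).
- **Efficient learners can promise nothing about the distribution of returns.** Every distribution approximately occurs, even on landscapes where saddle points are easy to escape (Theorem 3.6).
- **Per-task tuning has an exact value.** With $m$ settings, the best achievable worst-case standard deviation is asymptotically $1/(2m)$ (Theorem 5.1).

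The closest earlier results are the topological lower bounds for replicable learning of Chase et al. (2023, 2024) and Dixon et al. (2023). Our setting differs in three ways. First, they ask independent runs to produce the same output, while we ask only for approximately the same return. Second, our requirement can always be met by global search, so the issue is whether anything cheaper meets it. Third, our main theorem constrains the learner on each individual MDP.

Section 2 defines the model. Section 3 states the main results, and Section 4 reviews related work. Section 5 draws consequences for experiments, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and problem definition

Norms are Euclidean for vectors and operator norms for derivatives. Fix integers $H\ge d\ge1$ and a radius $D>0$.

A *problem* $M$ is an MDP with horizon $H$ and real actions. Its rewards are nonnegative, possibly random, and sum to at most 1 along every trajectory. A discount factor can be absorbed into them. Its states form a Borel subset of $\mathbb R\cup\dots\cup\mathbb R^n$ for some $n$, so unused state labels are always available.

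Each state $s$ is displayed with a feature vector $\mu(s)\in\mathbb R^d$ of norm at most 1. The policy $\pi_\theta$ plays
$$a=\langle\theta,\mu(s)\rangle+\xi ,$$
where $\xi$ has a fixed density $q$, either standard Gaussian or centered logistic with variance 1. The Gaussian policy is the standard example in the PG literature. The logistic policy satisfies the regularity assumptions of Khorasani et al. (2025) without truncation.

Let $J(\theta)\in[0,1]$ be the expected return, and write
$$J^*=\sup_\theta J(\theta),\qquad J_D^*=\max_{\|\theta\|\le D}J(\theta).$$
For $\alpha\ge0$, let $\mathfrak M_\alpha$ be the class of problems with $J_D^*\ge J^*-\alpha$.

A point is *$\epsilon$-stationary of order 1*, or an $\epsilon$-FOSP, if $\|\nabla J\|\le\epsilon$. It is *$\epsilon$-stationary of order 2*, or an $\epsilon$-SOSP, if also $\lambda_{\max}(\nabla^2J)\le\epsilon$. The usual $(\epsilon,\sqrt{\rho\epsilon})$ convention differs by a polynomial change of $\epsilon$. The set of *stationary values* is
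$$\Sigma^p_\epsilon(M)=\{J(\theta):\theta\text{ is $\epsilon$-stationary of order }p\}.$$

### 2.2 Convergence and reproducibility

A *learner* knows $d,H,D$ and $q$, and sees the problem only by running episodes. It may choose actions in any way and use unlimited computation. It stops almost surely and outputs a point $\hat\theta$ in a bounded set $\Theta$. This set may depend on the learner and be arbitrarily large. The learner has *budget* $N$ if it never runs more than $N$ episodes.

The seed comprises the randomness of both the learner and the environment. Let $\bar J(M)$ and $\sigma(M)$ be the mean and standard deviation of $J(\hat\theta)$ over seeds.

**Definition 2.1.** A learner is *$(\epsilon,\delta)$-convergent of order $p$* on a class if, on each problem in the class, $\hat\theta$ is $\epsilon$-stationary of order $p$ with probability at least $1-\delta$. It is *$\alpha$-reproducible* on the class if $\sigma(M)\le\alpha$ on each problem in the class.

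Second-order convergence needs only a polynomial budget (Lemma A.3). Every learner is $1/2$-reproducible.

### 2.3 Three constructions of problems

**Mixtures.** Given two problems with disjoint state spaces, start each episode in the first with probability $1-t$ and in the second otherwise. The objective is $(1-t)J+tJ'$.

**Zooms.** Fix $\theta^*$ and $K\ge1$. Display the feature $\mu(s)/K$, and execute an action $a$ as $a+(1-1/K)\langle\theta^*,\mu(s)\rangle$. The objective becomes $J(\theta^*+(\theta-\theta^*)/K)$.

**Probes.** Fix $r:\mathbb R^d\to[0,1]$. Display each standard basis vector for $\lfloor H/d\rfloor$ steps, and the zero vector for the remaining steps. The state records the time and the past actions. Let $\bar a\in\mathbb R^d$ list the average action taken at each basis vector. The only reward is a final Bernoulli variable with mean $r(\bar a)$. Then
$$J(\theta)=\mathbb E\,r(\theta+\zeta),\qquad \mathbb E\|\zeta\|^2\le 2d^2/H,\tag{1}$$
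where $\zeta$ has a symmetric log-concave density.

## 3 Reproducibility Forces Global Optimality

### 3.1 Description

The mean return of a convergent, reproducible learner is always close to a stationary value. It also varies continuously along mixtures, since a learner cannot reliably notice a very rare type of episode. Hence it cannot cross a gap in the stationary values while the gap stays open.

The main step is to deform an arbitrary problem with such a gap, keeping the gap open, until every possible output lies above it. The learner ends above the gap, so it must have started above it.

### 3.2 Analysis

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $p\in\{1,2\}$, $0<\eta\le\alpha\le1/10$ and $0<\epsilon\le(\eta/(2H))^C$. Suppose that a learner is $(\epsilon,1/2)$-convergent of order $p$ and $\alpha$-reproducible on $\mathfrak M_\alpha$. Then, for every $M\in\mathfrak M_\alpha$, every closed interval of length $10\alpha$ contained in $[\bar J(M),J_D^*]$ meets $\Sigma^p_\eta(M)$.

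One gap near the optimum suffices, however many bad local optima lie below it. For $p=2$, saddle points with curvature above $\eta$ may have values inside the gap.

**Proof sketch.** We zoom in on the best parameter until the objective varies so slowly that probes can imitate smooth modifications of it. For $p=1$, we keep zooming while steepening the objective across the gap, so that its gradient there stays large. For $p=2$, we raise a plateau at the best parameter and expand it. At the foot of the plateau, any slope that could cancel a substantial gradient comes with positive curvature, so no SOSP enters the gap. Complete proofs of all results are in Appendix B.

**Corollary 3.2.**

(a) In the setting of Theorem 3.1, if $k$ intervals of length $\alpha$ cover $\Sigma^p_\eta(M)$, then $\bar J(M)\ge J^*-11(k+1)\alpha$.

(b) Let $M\in\mathfrak M_0$, and suppose that $\{J\ge J^*-\beta\}$ is bounded for some $\beta>0$. Along any sequence of learners satisfying the hypotheses of Theorem 3.1 with $\alpha\to0$, we have $\bar J(M)\to J^*$.

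Conversely, a stationary value is permitted whenever small steps connect it to the optimum.

**Proposition 3.3.** Let $M\in\mathfrak M_0$ have exact stationary points $\theta_0,\dots,\theta_k$ of order $p$, where $k\ge1$. Suppose that $J(\theta_0)=J^*$ and that consecutive returns differ by at most $\alpha/4$. For every $\delta>0$, some learner satisfying the hypotheses of Theorem 3.1 outputs $\theta_k$ on $M$ with probability at least $1-\delta$.

We next determine the cost of meeting those hypotheses.

**Theorem 3.4.** Let $B=D\sqrt H/d\ge1$. There is an absolute constant $c>0$ such that the following hold.

(a) Let $\epsilon\le c/\sqrt d$ and $1\le N\le(cB)^d$. Every learner with budget $N$ that is $(\epsilon,1/2)$-convergent of order 1 on $\mathfrak M_0$ has $\sigma(M)>1/6$ for some $M\in\mathfrak M_0$.

(b) For $\alpha,\epsilon,\delta\in(0,1)$, some learner is $(\epsilon,\delta)$-convergent of order 2 and $\alpha$-reproducible on $\mathfrak M_\alpha$, with budget
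$$(4B)^d\cdot\mathrm{poly}\big(H,1/\alpha,1/\epsilon,\log(1+D),\log(1/\delta)\big).$$

The problems in part (a) have flat regions. One might hope to do better on well-behaved landscapes, or to guarantee a weaker form of concentration. Neither is possible with a subexponential budget.

**Definition 3.5.** A problem is *$\epsilon$-strict* if every $\epsilon$-SOSP lies in a ball that contains a local maximizer and on which $\nabla^2J\preceq-\epsilon I$.

This is a form of the strict-saddle property of Ge et al. (2015). It excludes plateaus and degenerate saddle points. For an integer $k\ge1$, we use the conditions
$$D\sqrt H\ge d^8,\qquad 0<\epsilon\le\big(d(1+D)\big)^{-2},\qquad 1\le N\le e^{d/(10(k+2))}.\tag{2}$$
They allow $H$, $D$ and $1/\epsilon$ to be polynomial in $d$, and then include every polynomial budget once $d$ is large.

**Theorem 3.6.** Fix $\delta\in(0,1/2)$, returns $0<v_0<\dots<v_k<1$, and positive probabilities $\nu_0,\dots,\nu_k$ summing to 1. Let $d$ be sufficiently large in terms of these data, and assume (2). Consider any learner with budget $N$ that is $(\epsilon,\delta)$-convergent of order 2 on the $\epsilon$-strict problems in $\mathfrak M_0$. On one of these problems,
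$$\Pr\big(|J(\hat\theta)-v_j|\le\delta\big)\ge(1-\delta)\nu_j\qquad\text{for all }j.$$

For example, there is an $\epsilon$-strict problem on which about half of the seeds give a return near 0 and about half give a return near 1.

**Remark 3.7.** The lower bounds also apply to neural policies with $d$-dimensional actions, fixed independent noise, and a trainable output bias. Consider a one-step problem with reward mean $r(a)$. As a function of the mean action, its objective is (1) with $H=d$. Stationarity of either order in all weights implies stationarity in the bias, hence in the mean action. A convergent learner for the network therefore gives a convergent learner for probes with the same distribution of returns. Theorems 3.4(a), 3.6 and 5.1(a) use only probes.

## 4 Related Work

Second-order guarantees for policy optimization build on cubic regularization (Nesterov and Polyak, 2006). Khorasani et al. (2025) and Sun et al. (2025) obtain $\tilde O(\epsilon^{-3})$ trajectories without importance weights. Chen et al. (2026) determine the query complexity of SOSPs with reusable samples, and Paczolay et al. (2026) prove black-box lower bounds for first-order policy optimization. These bounds concern the cost of reaching some stationary point.

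Seed sensitivity in RL has mainly been studied empirically (Henderson et al., 2018; Bjorck et al., 2022). Replicable algorithms (Impagliazzo et al., 2022) give identical outputs on independent data when they share an internal seed, and exist for tabular RL (Eaton et al., 2023; Karbasi et al., 2023). That definition allows the result to depend on the shared seed. Ahn et al. (2022) bound the deviation between iterates in convex optimization, where all local optima have the same value.

Without a shared seed, Chase et al. (2023, 2024) and Dixon et al. (2023) lower-bound the number of outputs a learner must use. We take from them the method of applying topological theorems to a continuously varying output distribution. Its one-dimensional form is Buridan's principle (Lamport, 2012). The idea that a continuously selected critical value cannot cross a gap is familiar from spectral invariants (Viterbo, 1992).

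Hiding a peak is the classical argument for the hardness of global optimization (Nemirovski and Yudin, 1983). The likelihood-ratio bound in Theorem 3.4(b) follows Kakade and Ng (2004). To our knowledge, the implication from reproducible returns to global optimality is new.

## 5 Consequences for Experiments

Hyper-parameters are commonly chosen separately for each task. Khorasani et al. (2025) choose them with a score that rewards a high mean and a small spread. We model $m$ settings as $m$ arbitrary learners and ask how small the best spread can be.

**Theorem 5.1.** Fix $m\ge1$.

(a) Fix $\delta\in(0,1/5)$, let $d$ be sufficiently large, and assume (2) with $k=m$. Take $m$ learners with budget $N$, each $(\epsilon,\delta)$-convergent of order 2 on the $\epsilon$-strict problems in $\mathfrak M_0$. On one of these problems, all of them satisfy
$$\sigma(M)\ge\frac{1-5\delta}{2m}.$$

(b) For any learner $\mathcal A$ and $\alpha\in(0,1)$, there are $m$ learners such that, on every problem, at least one has $\sigma(M)\le\frac1{2m}+\alpha$. Each runs $\mathcal A$ independently $n=O(m^2\log(2/\alpha))$ times, uses polynomially many more episodes, and returns one of the $n$ outputs. If $\mathcal A$ is $(\epsilon,\delta)$-convergent, they are $(\epsilon,n\delta)$-convergent.

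Part (b) also shows that the hard problems must depend on the learners. If convergence is abandoned, the spread can be removed without tuning and with almost no change in the mean.

**Proposition 5.2.** For any learner $\mathcal A$ and $\alpha\in(0,1)$, there is a learner whose return, on every problem, is within $\alpha$ of the mean return of $\mathcal A$ with probability at least $1-\alpha^2$. It runs $\mathcal A$ independently $O(\alpha^{-2}\log(2/\alpha))$ times and uses $\mathrm{poly}(H,1/\alpha,\operatorname{diam}\Theta)$ more episodes.

A small spread of final returns can thus be produced by tuning, or by stopping on a slope. It does not by itself show that an optimizer avoids poor local optima.

## 6 Conclusion

Convergence and robustness to random seeds can each be guaranteed with polynomially many trajectories. Guaranteeing both forces a learner to cross every gap below the global optimum, at the cost of exhaustive search. Escaping saddle points does not remove this conflict.

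These are worst-case statements, and they do not contradict improvements observed on particular benchmarks. Theorem 3.1 is proved for policies with linear means, and we have not optimized its polynomial tolerances. Identifying smaller natural classes of MDPs on which both guarantees are cheap remains open.

## Appendix A: Auxiliary Lemmas

We use four classical theorems.

- **Anderson.** If $r\ge0$ is a bounded nonincreasing function of $\|a-z\|$, and $\zeta$ has a symmetric log-concave density, then $\mathbb E\,r(\theta+\zeta)$ is maximized at $\theta=z$.
- **Sard.** The critical values of a $C^\infty$ function $\mathbb R^d\to\mathbb R$ have measure zero.
- **Knaster–Kuratowski–Mazurkiewicz (KKM).** Let $A_0,\dots,A_k$ be closed subsets of a $k$-simplex. If, for each $I$, the face with vertex set $I$ is covered by $\bigcup_{j\in I}A_j$, then $\bigcap_jA_j\ne\emptyset$.
- **Borsuk–Ulam.** Every continuous odd map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero.

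Two functions are *$\iota$-close* if their values, gradients and Hessians differ by at most $\iota$.

**Lemma A.1.** Every objective $J$ is $C^\infty$. Moreover, $\|\nabla^jJ\|\le\Lambda^j$ for $j=1,2,3$, where $\Lambda=C_0H$ and $C_0\ge1$ is absolute.

*Proof.* The trajectory law depends on $\theta$ only through
$$L_\theta=\prod_h q\big(a_h-\langle\theta,\mu(s_h)\rangle\big).$$
A $j$-th derivative of $L_\theta$ along unit vectors is a sum of $H^j$ such products, with coefficients of size at most 1. In each product, at most $j$ factors are replaced by derivatives of $q$. All derivatives of $q$ decay at least exponentially, so we may differentiate under the integral. Integrating from the last step to the first bounds each term by a constant depending only on $j$. ∎

**Lemma A.2.** Let $F:\mathbb R^d\to[0,1]$ have derivatives of orders 1 to 3 bounded by $A$. In the variable $y=(\theta-z)/w$, the objective of the probe with $r(a)=F((a-z)/w)$ is $\sqrt2Ad/(w\sqrt H)$-close to $F$.

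For a learner with budget $N$, the output laws on two probes differ in total variation by at most $N\|r-r'\|_\infty$.

*Proof.* The objective is $\mathbb EF(y+\zeta/w)$, so the first claim follows from (1) and the mean value theorem. For the second, couple the rewards episode by episode. ∎

**Lemma A.3.** Let $\epsilon,\delta\in(0,1)$. From any starting point, $\mathrm{poly}(H,1/\epsilon,\log(1/\delta))$ episodes suffice to find, with probability at least $1-\delta$, an $\epsilon$-SOSP whose return is no smaller. The distance traveled is always at most $\mathrm{poly}(H,1/\epsilon)$.

*Proof.* This is the standard ascent argument. Put $s=\epsilon/(2\Lambda^3)$. Estimate the gradient and Hessian within $\epsilon/10$ by finite differences of Monte Carlo values. Consider three steps of length $s$: along the estimated gradient, and in both directions along a top eigenvector of the estimated Hessian.

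If the current point is not an $\epsilon$-SOSP, Taylor's theorem shows that one step gains at least $\epsilon s^2/4$. Estimate the gains within $\epsilon s^2/16$. Take a step whose estimated gain is at least $\epsilon s^2/8$, and stop if there is none. With accurate estimates there are at most $16/(\epsilon s^2)$ steps, and we impose this cap. Hoeffding's inequality gives the budget. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 3.1

Fix a learner satisfying the hypotheses. Stationarity is always of order $p$.

**Lemma B.1.** Let $(M_t)_{t\in[0,1]}$ be problems that share an $\alpha$-optimal parameter of norm at most $D$. Suppose that their objectives $J_t$, gradients and Hessians are jointly continuous in $(t,\theta)$. Let $\ell_t$ be continuous, and suppose that
$$|J_t(\theta)-\ell_t|\ge2\alpha\quad\text{at every $2\epsilon$-stationary point of }J_t.$$
If $\bar J(M_0)<\ell_0$, then $J_1(\theta)<\ell_1$ for some $\theta\in\Theta$.

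*Proof.* On any problem in $\mathfrak M_\alpha$, some $\epsilon$-stationary point in $\Theta$ has return within $\sqrt2\alpha$ of $\bar J$. Otherwise the variance would exceed $\alpha^2$.

Choose $0=t_0<\dots<t_n=1$ so that consecutive objectives are $\min\{\epsilon,\alpha/4\}$-close on $\Theta$ and consecutive levels $\ell_{t_j}$ differ by at most $\alpha/4$. Relabel the states of $M_{t_1},\dots,M_{t_n}$ so that all $n+1$ state spaces are disjoint. Join consecutive problems by mixtures, and interpolate the levels linearly. The mixtures lie in $\mathfrak M_\alpha$.

The mean return is continuous along each segment. To see this, couple the runs at mixture weights $u$ and $u'$. For any $T$, they agree except with probability at most $T|u-u'|$ plus the probability that the first run exceeds $T$ episodes. Let $u'\to u$ and then $T\to\infty$. The objectives also converge uniformly.

An $\epsilon$-stationary point in $\Theta$ of a mixture is $2\epsilon$-stationary for the preceding $J_{t_j}$. Its return is therefore at least $3\alpha/2>\sqrt2\alpha$ from the interpolated level. Hence the mean return never equals the level, and it stays below it to the end. ∎

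Suppose that the theorem fails for $M$. Then some interval $[\ell-5\alpha,\ell+5\alpha]\subset[\bar J(M),J_D^*]$ misses $\Sigma^p_\eta(M)$. Let $\theta^*$ attain $J_D^*$ in the ball of radius $D$. With a large absolute constant $C_1$, set
$$\kappa=\frac{\eta^2}{1000\Lambda^3},\qquad w=\frac{C_1\Lambda^3\sqrt d}{\kappa^3},\qquad y=\frac{\theta-\theta^*}{w},\qquad f_u(y)=J(\theta^*+uy).$$
Choose the constant $C$ of the theorem so that $4\epsilon w^2\le\kappa^3$. We construct a path that contradicts Lemma B.1.

**Step 1: zooming.** Zoom about $\theta^*$, with $K$ increasing from 1 to $w/\kappa$. At the same time multiply the rewards by a factor $b$ decreasing from 1 to $1/2$, and use the level $b\ell$.

A $2\epsilon$-stationary point along this path corresponds to a point of $J$ with tolerance $4\epsilon K^2\le\eta$. Its return is thus more than $5b\alpha\ge2\alpha$ from the level. The parameter $\theta^*$ stays $\alpha$-optimal, and the path ends at $\frac12f_\kappa(y)$.

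**Step 2: reduction to explicit functions.** It suffices to find functions $F_t(y)\in[0,1]$ and levels $\ell_t$ that start at $(\frac12f_\kappa,\frac\ell2)$, are continuous as in Lemma B.1, have derivatives of orders 1 to 3 bounded by $O(\Lambda^3)$, and satisfy:

1. $F_t(0)\ge\sup F_t-0.6\alpha$;
2. $|F_t-\ell_t|\ge2.4\alpha$ at every $\kappa^3$-stationary point of $F_t$;
3. $F_1(y)\ge\ell_1+2\alpha$ whenever $\theta\in\Theta$.

Indeed, by Lemma A.2, the probe for $F_t$ is $\kappa^3/2$-close to $F_t$ in the variable $y$. Join the end of Step 1 to the probe for $F_0$ by mixtures, and then follow the probes. Every objective on this part of the path is $\kappa^3/2$-close to the corresponding $F_t$.

A point that is $2\epsilon$-stationary in $\theta$ has tolerance $2\epsilon w^2\le\kappa^3/2$ in $y$, so it is $\kappa^3$-stationary for $F_t$. Properties 1 and 2 now give the hypotheses of Lemma B.1, and property 3 contradicts its conclusion.

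Below, $\psi(x)=1/(1+e^{-x})$. Thus $\psi'=\psi(1-\psi)$ and $\psi''=\psi'(1-2\psi)$.

**Step 3: the case $p=1$.** Use
$$F=\frac12f_u+\frac s2\,\psi\Big(\frac{f_u-\ell}{u}\Big)\quad\text{with level}\quad\frac\ell2+\frac s4 .$$
First increase $s$ from 0 to 1 with $u=\kappa$. Then decrease $u$ to a positive value for which $f_u\ge\ell+4\alpha$ whenever $\theta\in\Theta$. This gives property 3.

For $j=1,2,3$, the $j$-th derivative of $(f_u-\ell)/u$ has norm at most $\Lambda^j$, which gives the derivative bounds. Since $f_u(0)\ge\ell+5\alpha$ and $1-\psi(x)\le1/x$ for $x>0$,
$$\sup F-F(0)\le\frac\alpha2+\frac{\kappa}{10\alpha}\le0.6\alpha.$$

Twice the difference between $F$ and its level is
$$(f_u-\ell)+s\big(\psi-\tfrac12\big),$$
and the two terms have the same sign. Property 2 is therefore immediate where $|f_u-\ell|>5\alpha$.

At any other point, $\|\nabla J(\theta^*+uy)\|>\eta$. Since $2\nabla F=(u+s\psi')\nabla J$, stationarity forces
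$$u+s\psi'<2\kappa^3/\eta<\kappa.$$
Thus $u<\kappa$, so $s=1$ and $\psi'<\kappa$. It follows that $|\psi-\frac12|>\frac12-2\kappa\ge4.8\alpha$, which proves property 2.

**Step 4: the case $p=2$.** Write $f=f_\kappa$ and use
$$F=\tfrac12(f+\phi),\qquad\phi(y)=\psi\Big(\rho-\sqrt{1+\|y\|^2}\Big),$$
with level $\ell/2$. Let $\rho$ run through $[-\infty,\infty]$, with $\phi=0$ and $\phi=1$ at the endpoints. The first three derivatives of $\phi$ are bounded by an absolute constant. Property 1 holds because $\phi$ is largest at 0. Property 3 holds because finally $2F\ge1\ge\ell+5\alpha$.

Let $y$ be a $\kappa^3$-SOSP of $F$, and put
$$R=\frac{\eta}{10\Lambda\kappa}=\frac{100\Lambda^2}{\eta}\ge1000.$$
If $\|y\|\le R$, then $2F\ge f\ge J_D^*-\eta/10\ge\ell+4.9\alpha$.

Otherwise let $e=y/\sqrt{1+\|y\|^2}$, so that $\|e\|^2\ge0.99$. We have
$$\nabla\phi=-\psi'e,\qquad\nabla^2\phi\succeq\psi'\big[(1-2\psi)ee^\top-I/R\big].\tag{3}$$
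Since $\|\nabla f\|\le\Lambda\kappa$, the gradient condition gives $\psi'\le2\Lambda\kappa$. Hence $\min\{\psi,1-\psi\}\le\eta/10$. If $\psi\ge1-\eta/10$, then again $2F\ge\ell+4.9\alpha$.

It remains to treat $\psi\le\eta/10$. Apply the Hessian condition in the direction of $e$. With $\|\nabla^2f\|\le\Lambda^2\kappa^2$ and (3), it gives the sharper bound $\psi'\le2\Lambda^2\kappa^2$. Consequently
$$\|\nabla f\|\le2\kappa^3+\psi'\le\eta\kappa,\qquad\lambda_{\max}(\nabla^2f)\le2\kappa^3+\psi'/R\le\eta\kappa^2.$$
So $\theta^*+\kappa y$ is an $\eta$-SOSP of $J$, and $|f-\ell|>5\alpha$. Therefore $|2F-\ell|\ge4.9\alpha$. Property 2 holds in every case. ∎

### B.2 Proof of Corollary 3.2

(a) Removing the $k$ intervals from $[\bar J,J_D^*]$ leaves at most $k+1$ intervals, each of length at most $10\alpha$. Add the lengths and use $J^*\le J_D^*+\alpha$.

(b) The hypothesis also holds for every smaller $\beta>0$. The critical values of $J$ on the compact set $\{J\ge J^*-\beta\}$ form a compact null set, by Sard's theorem. Choose a nondegenerate closed interval $I\subset(J^*-\beta,J^*)$ that avoids them. By compactness, $\|\nabla J\|$ is bounded away from zero on $J^{-1}(I)$.

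For small $\alpha$, the interval $I$ has length at least $10\alpha$ and misses $\Sigma^p_\eta(M)$. Theorem 3.1 gives $\bar J>J^*-\beta$. ∎

### B.3 Proof of Theorem 3.4

**(a)** Let $\chi$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, with $\chi'<0$ in between. For $\rho\ge0$, put $F_\rho(y)=\chi(\|y\|-\rho)$. Its first three derivatives are bounded by an absolute constant. Also $\|\nabla F_\rho\|\ge2c_1$ wherever $F_\rho\in[1/8,7/8]$, for an absolute $c_1>0$.

Consider the probes $r(a)=F_\rho((a-z)/w)$ with $\|z\|\le D$ and $w=C_2d/\sqrt H$. They lie in $\mathfrak M_0$ by Anderson's theorem. Choose $C_2$ so that the error in Lemma A.2 is at most $\min\{1/8,c_1\}$. Wherever $J\in[1/4,3/4]$, we then have
$$\|\nabla J\|\ge\frac{c_1}{w}\ge\frac{c_1}{C_2\sqrt d}>\epsilon,\tag{4}$$
provided $c$ is small.

Take $\rho=0$ and $z$ uniform in the ball of radius $D$. Couple the run with a run on the probe $r=0$. They agree until some $\bar a$ falls within $2w$ of $z$. In the second run, the action averages and the output are independent of $z$. The probability that any of them is within $2w$ of $z$ is at most
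$$(N+1)(2C_2/B)^d\le1/10$$
for small $c$. Hence some fixed $z$ gives $\bar J\le1/8+1/10<1/2$.

Keep this $z$ and increase $\rho$. The mean return is continuous by Lemma A.2. Since $\Theta$ is bounded, it is eventually at least $7/8$, so it equals $1/2$ for some $\rho$. There, by (4), the return differs from its mean by more than $1/4$ with probability at least $1/2$. Thus $\sigma^2\ge1/32>1/36$.

**(b)** Put $s^2=d/H$ and $P=\mathcal N(0,(s^2+D^2/d)I)$. In each episode, draw $\theta'\sim P$ and run $\pi_{\theta'}$. The likelihood factor of this behavior is $\bar L=\mathbb E_PL_{\theta'}$.

Fix $\|\theta\|\le D$ and let $Q=\mathcal N(\theta,s^2I)$. Both noise densities satisfy $(\log q)''\ge-2$. Jensen's inequality and Taylor's theorem give, on every trajectory,
$$\log\bar L\ge\mathbb E_Q\log L_{\theta'}-\mathrm{KL}(Q\|P)\ge\log L_\theta-Hs^2-\frac d2\log(1+B^2).$$
Therefore $L_\theta/\bar L\le W:=(4B)^d$. The observed return times $L_\theta/\bar L$ has mean $J(\theta)$, lies in $[0,W]$, and has variance at most $W$.

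Take an $\alpha/(8\Lambda)$-net of the ball with at most $(1+16\Lambda D/\alpha)^d$ points. By Bernstein's inequality, the stated budget estimates all their returns within $\alpha/16$. The point with the best estimate has return at least $J_D^*-\alpha/4$. Apply Lemma A.3 from this point, and make the total failure probability at most $\min\{\delta,\alpha^2/2\}$.

On success, the output is an $\epsilon$-SOSP with return in
$$[J_D^*-\alpha/4,\;J_D^*+\alpha].\tag{5}$$
Hence $\sigma^2\le(5\alpha/8)^2+\alpha^2/2\le\alpha^2$. ∎

### B.4 Proof of Proposition 3.3

For a problem $M'$, let $\Delta$ be its largest discrepancy from $M$ in $J_D^*$ and in the values, gradients and Hessians at $\theta_0,\dots,\theta_k$. Put $\iota=\frac12\min\{\epsilon,\alpha/20\}$. Using the estimators above, compute $\hat\Delta\ge0$ within $\iota/(2k)$ of $\Delta$.

If $\hat\Delta\ge\iota$, run the learner of Theorem 3.4(b). Otherwise output $\theta_j$ with $j=k-\lfloor k\hat\Delta/\iota\rfloor$. Make the total failure probability at most $\min\{\delta,\alpha^2/2\}$, and consider successful runs.

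On $M$, the output is $\theta_k$. Whenever some $\theta_j$ is output, $\Delta\le2\iota\le\epsilon$, so that point is $\epsilon$-stationary.

On a fixed $M'\in\mathfrak M_\alpha$, the quantity $k\hat\Delta/\iota$ ranges over an interval of length 1. So either at most two consecutive points $\theta_j$ occur, or only $\theta_1$ and the global learner occur. In the first case, the returns differ by at most $\alpha/4+4\iota$. In the second, by (5), they lie in an interval of length $5\alpha/4+4\iota\le1.35\alpha$. Thus $\sigma^2\le(0.675\alpha)^2+\alpha^2/2\le\alpha^2$. ∎

### B.5 A family of strict problems

In this subsection, constants depend only on $v_0,\dots,v_k$ and the number of learners. Asymptotic notation refers to $d\to\infty$.

**Lemma B.2.** Fix $0<v_0<\dots<v_k<1$, assume (2), and take a fixed number of learners with budget $N$. For large $d$, there are $\epsilon$-strict probes $M_t\in\mathfrak M_0$, indexed by the probability vectors $t=(t_0,\dots,t_k)$, and disjoint sets $Q_0,\dots,Q_k$, such that uniformly in $t$:

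(a) every $\epsilon$-SOSP lies in some $Q_j$, and $J=v_j+o(1)$ on $Q_j$;

(b) for each learner, $P_j(t)=\Pr(\hat\theta\in Q_j)$ is continuous, and $P_j(t)=o(1)$ whenever $t_j=0$.

*Proof.* **Construction.** Apply sines and cosines coordinatewise. Draw $z_0,\dots,z_k$ independently and uniformly from $[-\pi,\pi]^d$. For $\lambda\in[4,20]^{k+1}$ with smallest entry 4, define
$$U(y)=\frac1d\sum_{i=1}^d(1-\cos y_i),\qquad\phi_j(y)=\frac jk-\lambda_jU(y-z_j),$$
$$S=d^{-3}\log\sum_j e^{d^3\phi_j}.$$
Then $S\in[-8,2]$. Fix a smooth $\Gamma:[-8,2]\to(0,1)$ with $\Gamma'>0$ and $\Gamma(j/k)=v_j$. Put $F=\Gamma\circ S$ and $w=D/(\pi\sqrt d)$, and use the probe $r(a)=F(a/w)$. The problem $M_t$ has
$$\lambda_j=20-16\,t_j/\max_it_i.$$

The objective is periodic, and the ball of radius $D$ contains a full period. So the probe lies in $\mathfrak M_0$. The first three derivatives of each $\phi_j$ are $O(d^{-1/2})$, hence those of $F$ are $O(d^5)$. By Lemma A.2 and (2), the objective is $O(d^{-3/2})$-close to $F$ in the variable $y=\theta/w$.

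Let $Q_j$ consist of those $\theta$ for which $y$ is within $1/4$ of $z_j+2\pi\mathbb Z^d$. With probability $1-o(1)$,
$$U(z_i-z_j)\ge\tfrac12\quad\text{and}\quad\|\sin(z_i-z_j)\|\ge1\qquad(i\ne j).\tag{6}$$
The second condition makes the sets $Q_j$ disjoint.

**Location of SOSPs.** Assume (6). By (2), an $\epsilon$-SOSP of $J$ gives an $o(1/d)$-SOSP $y$ of $F$. By the chain rule it is also an $o(1/d)$-SOSP of $S$. With weights $\omega_j\propto e^{d^3\phi_j(y)}$ summing to 1,
$$\nabla^2S=\sum_j\omega_j\nabla^2\phi_j+d^3\sum_j\omega_j(\nabla\phi_j-\nabla S)(\nabla\phi_j-\nabla S)^\top.\tag{7}$$
Since $\|\nabla^2\phi_j\|\le20/d$, we get $\omega_j\|\nabla\phi_j-\nabla S\|^2\le21/d^4$ for each $j$.

Every index with $\omega_j\ge1/(10k)$ therefore has $\|\nabla\phi_j\|=o(1/d)$, that is, $\|\sin(y-z_j)\|=o(1)$. At least one such index exists. By (6) and $|\sin(a-b)|\le|\sin a|+|\sin b|$, it is unique. Its weight is thus at least $0.9$.

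If a coordinate of $\cos(y-z_j)$ were negative, it would be at most $-0.9$. The corresponding diagonal entry of (7) would be at least
$$\frac{0.9\cdot0.9\cdot4-0.1\cdot20}{d}>\frac1d,$$
a contradiction. Hence $y$ is within $o(1)$ of $z_j+2\pi\mathbb Z^d$.

**Shape of the peaks.** On the ball $\|y-z_j\|\le1/4$, (6) gives $\phi_j-\phi_i\ge1-o(1)$ for $i\ne j$. So $S$ is $o(d^{-2})$-close to $\phi_j$ there. On this ball, $\nabla^2\phi_j\preceq-(3/d)I$ and $\|\nabla\phi_j\|\le5/d$.

Consequently the objective, in the variable $y$, has value $v_j+O(1/d)$ and Hessian at most $-\Omega(1/d)I$ on the ball. Its gradient at the center is $o(1/d)$, so it has an interior maximizer. In the variable $\theta$, its Hessian is at most $-\Omega(D^{-2})I\preceq-\epsilon I$. This proves strictness and (a).

**Hiding a peak.** Fix $\lambda$ with $\lambda_j=20$. Some other entry is 4, and its function $\phi_i$ is at least $-8$ everywhere. Wherever $U(y-z_j)\ge1/2$, we have $\phi_j\le-9$. At such points, deleting term $j$ from $S$ changes $F$ by $O(e^{-d^3})$.

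Couple the learner with its run on the probe with term $j$ deleted. That run is independent of $z_j$. For fixed $y$, Hoeffding's inequality gives
$$\Pr\big(U(y-z_j)<1/2\big)\le e^{-d/8}.$$
Every point of $Q_j$ has $U(y-z_j)<1/2$. A union bound over the $N$ action averages and the output gives $\mathbb E_zP_j=O(Ne^{-d/8})$.

To make this uniform in $\lambda$, take a product grid with spacing at most $1/(Nd)$, containing 4 and 20 in each coordinate. It has $O((Nd)^{k+1})$ points. Sum $P_j$ over all learners, all $j$, and all grid points with $\lambda_j=20$ and smallest entry 4. By (2), the expected sum is
$$O\big(d^{k+1}N^{k+2}e^{-d/8}\big)=o(1).$$
By Markov's inequality, we can fix centers satisfying (6) for which the sum is $o(1)$.

Finally, $\|F_\lambda-F_{\lambda'}\|_\infty=O(\|\lambda-\lambda'\|_\infty)$. By Lemma A.2, each $P_j$ is $O(N)$-Lipschitz in $\lambda$. Rounding to the grid proves (b). ∎

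### B.6 Proof of Theorem 3.6

Apply Lemma B.2. By convergence, $P(t):=\sum_jP_j(t)\ge1-\delta$. Define the closed sets
$$A_j=\{t:P_j(t)\ge\nu_jP(t)\}.$$
Suppose that $t$ is supported on $I$. For large $d$, each $j\notin I$ has $P_j(t)<\nu_jP(t)$. The differences $P_j-\nu_jP$ sum to zero, so $t\in A_j$ for some $j\in I$.

By the KKM theorem, some $t$ lies in every $A_j$. On $M_t$, we have $P_j\ge(1-\delta)\nu_j$ for all $j$. Lemma B.2(a) completes the proof. ∎

### B.7 Proofs of Theorem 5.1 and Proposition 5.2

**Theorem 5.1(a).** Apply Lemma B.2 with $v_j=\delta+(1-2\delta)j/m$, and write $P^l_j$ for the probabilities of learner $l$. For a unit vector $x\in\mathbb R^{m+1}$, put $t_j=x_j^2$ and
$$g_l(x)=\sum_{j=0}^m x_j\max\big\{P^l_j(t)-\tfrac12,\,0\big\},\qquad l=1,\dots,m.$$
The map $g$ is continuous and odd, so it has a zero. For each $l$, at most one $j$ has $P^l_j>1/2$, and such a $j$ has $x_j\ne0$. At the zero, therefore, $P^l_j\le1/2$ for all $l$ and $j$.

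Fix a learner. Its returns on the sets $Q_j$ lie in intervals of length $o(1)$ about the $v_j$. Let $a\le b$ be the two smallest distances from its mean return to these intervals. Then $a+b\ge(1-2\delta)/m-o(1)$. The sets carry total probability at least $1-\delta$, and none carries more than $1/2$. Hence, for large $d$,
$$\sigma\ge\mathbb E|J(\hat\theta)-\bar J|\ge\frac a2+\Big(\frac12-\delta\Big)b\ge\Big(\frac12-\delta\Big)(a+b)\ge\frac{1-5\delta}{2m}.$$

**Theorem 5.1(b).** Let $x_0=0$ and $x_m=1$. For $0<l<m$, let $x_l$ be the lower $l/m$-quantile of the return of $\mathcal A$. Learner $l$ evaluates its $n$ outputs within $\alpha/4$ and returns the one with estimated rank $\lceil n(l-\frac12)/m\rceil$.

By Hoeffding's inequality, except with probability $\alpha^2/4$, all evaluations are accurate and the true order statistic of that rank lies in $[x_{l-1},x_l]$. The selected return is then within $\alpha/2$ of that interval. Some $l$ has $x_l-x_{l-1}\le1/m$, and for this learner
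$$\sigma^2\le\Big(\frac1{2m}+\frac\alpha2\Big)^2+\frac{\alpha^2}4\le\Big(\frac1{2m}+\alpha\Big)^2.$$

**Proposition 5.2.** Let $X$ be the average true return of the independent runs, and join their outputs by a polygonal path. By continuity, some point on the path has return $X$. Place a mesh of spacing $\alpha/(5\Lambda)$ on the path, including its vertices, and evaluate every mesh point within $\alpha/10$. Output the point whose estimate is closest to the estimate of $X$.

When the evaluations are accurate, its return is within $3\alpha/5$ of $X$. By Hoeffding's inequality, with probability at least $1-\alpha^2$ the evaluations are accurate and $X$ is within $\alpha/5$ of the mean return of $\mathcal A$. ∎
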